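\documentclass[a4paper]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\usepackage[titletoc,title]{appendix}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uW}{\underline{W}}
\newcommand{\bF}{\overline{F}}

\begin{document}
\title{\bf Sharp Bounds for the Monotone Mean-Variance Problem in a Catastrophe Insurance Model with Layered Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li, Guo and Liang solved the Monotone Mean-Variance (MMV) problem for proportional reinsurance in a shot-noise catastrophe model. Their efficient frontier is a parabola, and their value exceeds the riskless surplus by a multiple of $1/\theta$, where $\theta$ is the risk aversion. We determine how far general treaties improve on this as $\theta\to\infty$. Retentions have bounded leverage and are added to the riskless hedge of the model, which is zero when ordinary claims are insured and reinsured at the same loading. The order $1/\theta$ persists if and only if an explicit exponential moment of the catastrophe size is finite. For exponential tails the excess value is $\theta^{-s_*+o(1)}$, and the least variance for a small excess mean $m$ is $m^{1+1/s_*+o(1)}$, with an explicit $s_*\in(0,1]$. At the parameters of Li, Guo and Liang, $s_*\approx0.56$. For a regularly varying tail $\bF$ with finite variance, the excess value has order $\bF(\log\theta)\log\theta$. We find the exact constant when there is no leverage and catastrophe claims are large enough relative to their impact. All these rates are attained by incentive-compatible treaties. Quota-share and excess-of-loss catastrophe covers cannot improve the order $1/\theta$, whatever their leverage.
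\end{abstract}

\section{Introduction}

A catastrophe affects an insurer twice. It causes an immediate loss, and it is followed by a period in which ordinary claims are more frequent. The immediate loss is usually reinsured in layers, and insurers are known to keep much of the highest layers \cite{Froot}. It is therefore natural to ask how much is lost when a model admits only proportional treaties.

The second effect is commonly described by a Cox process with shot-noise intensity \cite{DJ}. For related models with clustered claims, Ceci and Cretarola \cite{CC} study dynamic reinsurance under exponential utility. Bernis, Di Girolami and Scotti \cite{BDS} show that the best static Mean-Variance (MV) treaty for marked Hawkes claims is not of excess-of-loss type. Albrecher, Azcue and Muler \cite{AAM} observe that shot noise can raise the value of a dividend problem when the insurer reacts to it.

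The MMV criterion of Maccheroni et al.\ \cite{MMRT} is the monotone modification of the MV criterion. Shi and Xu \cite{SX} solve the MMV reinsurance problem under cone constraints in a Cram\'er--Lundberg model with random coefficients, and Han and Li \cite{HL} design general MMV contracts in one period. \v{C}ern\'y, Ruf and Schweizer \cite{CRS} treat markets with independent returns. There the excess value is proportional to $1/\theta$ if a square-integrable pricing density exists, and is infinite otherwise. The closest work to ours is that of Li, Guo and Liang \cite{LGL}. For the shot-noise model with unrestricted proportional reinsurance, they obtain the frontier
\begin{equation}\label{parabola}
\Var X(T)=\big(\E X(T)-x_*\big)^2/K_{\rm pr}
\end{equation}
and the value $x_*+K_{\rm pr}/(2\theta)$. Here $x_*$ is the riskless terminal surplus and $K_{\rm pr}$ is an explicit finite constant. They propose excess-of-loss reinsurance as a topic for further study.

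In this paper we keep their dynamics and premium rules, including the continuous revision of treaties, and let the retention be a general function of the claim. We add it to the riskless hedge contained in their solution, and we bound its leverage. Table~\ref{summary} shows the outcome. Each row consists of a construction with incentive-compatible treaties and a matching bound for all strategies of bounded leverage. In the last two rows the ratio of our excess value to $K_{\rm pr}/(2\theta)$ tends to infinity. We also show that excess-of-loss cover of catastrophes can change only the constant in \eqref{parabola}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Catastrophe size & Excess value, $\theta\to\infty$ & Least variance, $m\downarrow0$\\
\hline
Light tail, $I(1)<\infty$ in \eqref{psi} & $\asymp\theta^{-1}$ & $\asymp m^2$\\
Exponential tail, $s_*<1$ in \eqref{sstar} & $\theta^{-s_*+o(1)}$ & $m^{1+1/s_*+o(1)}$\\
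Pareto tail of index $p>2$ & $\asymp(\log\theta)^{1-p}$ & $\exp(-\Theta(m^{-1/(p-1)}))$\\
\hline
\end{tabular}
\caption{Optimal rates under bounded leverage; $m$ is the excess mean.}\label{summary}
\end{table}

The effect comes from two features of the model of \cite{LGL}: the catastrophe claim is proportional to the jump of the intensity, and premiums follow the intensity. A very large catastrophe is thus followed by a very large volume of profitable business, from which a retained loss can be recovered with exponentially small probability of failure. Retaining a top layer is then almost riskless, and it saves a premium. The market has no arbitrage, but its pricing density may fail to be square integrable.

Infinite values caused by exploding moments are familiar in portfolio theory \cite{KO}, and critical moments determine other asymptotics in finance \cite{Lee}. Our task is to find the finite value that remains under retention limits. For the construction we use the martingale method \cite{CH}, with a function of the density chosen so that the replicating treaties are incentive compatible. For the converse we stop the density in the dual form of the MMV criterion.

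Section 2 formulates the model. Section 3 bounds the value and the efficient frontier. Section 4 treats heavy tails. Section 5 evaluates the exponents for the parameters of \cite{LGL}, and Section 6 concludes.

\section{Model Formulation}

\subsection{Insurance Model}

Fix $T,\delta,\rho,k,\lambda_0,\sigma_0>0$, $r\ge0$ and $\mu_0\in\mathbb R$. Let $U\sim F_1$ and $V\sim F_2$ be positive random variables with means $\mu_1,\mu_2$ and \emph{finite second moments}, and write $\bF(x)=P(V>x)$. Catastrophes are the atoms $(t_i,V_i)$ of a Poisson random measure $N_2$ on $[0,T]\times(0,\infty)$ with intensity $\nu_2(dt,dz)=\rho\,dt\,F_2(dz)$. The $i$-th catastrophe costs $kV_i$. Conditionally on $N_2$, ordinary claims form a Poisson random measure $N_1$ with intensity $\nu_1(dt,dz)=\lambda(t)\,dt\,F_1(dz)$, where
\[
\lambda(t)=\lambda_0e^{-\delta t}+\sum_{t_i\le t}V_ie^{-\delta(t-t_i)}.
\]
A stock with drift $\mu_0$ and volatility $\sigma_0$ is driven by an independent Brownian motion $W_0$, and the interest rate is $r$. The filtration $(\mathcal F_t)$ is the augmented one generated by $N_1,N_2,W_0$. We put
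\[
G(t)=e^{r(T-t)},\qquad A(t)=\frac{1-e^{-\delta(T-t)}}{\delta},
\]
so that
\begin{equation}\label{mass}
\int_t^T\lambda(u)\,du=A(t)\lambda(t)+\sum_{t_i>t}A(t_i)V_i .
\end{equation}

Premiums follow the expected value principle. The insurer's loadings on the two lines are $\kappa$ and $\iota$. The reinsurer's loadings $\ell_1=\kappa_r\ge\kappa$ and $\ell_2=\iota_r\ge\iota$ are \emph{strictly positive}. Write $M_i=N_i-(1+\ell_i)\nu_i$. The insurer invests $\pi(t)$ in the stock, retains $R_1(t,z)$ of an ordinary claim $z$, and retains $k(v_0(t)z+R_2(t,z))$ of a catastrophe claim $kz$. Its surplus starts from $x_0$ and satisfies
\begin{align*}
dX(t)={}&\big(rX(t)+\pi(t)(\mu_0-r)-(\kappa_r-\kappa)\mu_1\lambda(t)-(\iota_r-\iota)k\mu_2\rho\big)dt+\pi(t)\sigma_0\,dW_0(t)\\
&-\int R_1(t,z)M_1(dt,dz)-k\int\big(v_0(t)z+R_2(t,z)\big)M_2(dt,dz).
\end{align*}
The model of \cite{LGL} is the case in which $R_1$ and $R_2$ are linear in $z$. The proportion
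\[
v_0(t)=\frac{\alpha(t)}{kG(t)},\qquad \alpha(t)=-(\kappa_r-\kappa)\mu_1\int_t^Te^{-\delta(u-t)}G(u)\,du,
\]
is the last term of their optimal catastrophe retention. It hedges the extra cost of ordinary reinsurance after a catastrophe. If $\kappa=\kappa_r$, then $v_0=0$ and $kR_2$ is the whole retention. If $\kappa<\kappa_r$, then $v_0<0$, and our constraints apply to the retention in excess of this hedge.

Since $-(\kappa_r-\kappa)\mu_1\int_0^TG\lambda\,dt=\alpha(0)\lambda_0+\sum_i\alpha(t_i)V_i$, we have $X(T)=x_*+\Gamma(T)$, where
\[
x_*=G(0)x_0+\alpha(0)\lambda_0+\rho\mu_2\int_0^T\big((1+\iota_r)\alpha(t)-(\iota_r-\iota)kG(t)\big)dt
\]
and, with $\vartheta=(\mu_0-r)/\sigma_0$, the gain process is
\begin{equation}\label{gain}
\Gamma(t)=\int_0^tG\pi\sigma_0\,(dW_0+\vartheta\,du)-\int_0^t\!\!\int GR_1\,dM_1-k\int_0^t\!\!\int GR_2\,dM_2 .
\end{equation}

\begin{definition}
A strategy is a predictable triple $(\pi,R_1,R_2)$. It belongs to $\cA_0$ if $\pi=0$ and each $R_i(t,\cdot)$ is nondecreasing, $1$-Lipschitz and zero at the origin. For $n\ge1$, it belongs to $\cA_n$ if $\E\int_0^T\pi^2dt<\infty$ and $|R_i(t,z)|\le nz$ for $i=1,2$.
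\end{definition}

The class $\cA_0$ consists of incentive-compatible treaties, that is, mixtures of layers. The class $\cA_n$ allows investment and arbitrary treaties with leverage at most $n$. In both classes $\sup_t|\Gamma(t)|\in L^2(P)$.

\subsection{Monotone Mean-Variance Criterion}

For $X\in L^2(P)$ and $\theta>0$, the MMV criterion is
\begin{equation}\label{mmv}
J_\theta(X)=\inf\Big\{\E[YX]+\frac{\E Y^2-1}{2\theta}:\ Y\in L^2(P),\ Y\ge0,\ \E Y=1\Big\}.
\end{equation}
By the Cauchy--Schwarz inequality, $J_\theta(X)\ge\E X-\frac\theta2\Var X$. \emph{Throughout, $\cA$ is any fixed class with $\cA_0\subset\cA\subset\cA_n$ for some $n\ge1$.} We study the excess values
\[
W(\theta)=\sup_{\cA}J_\theta(\Gamma(T)),\qquad
\uW(\theta)=\sup_{\cA}\Big\{\E\Gamma(T)-\frac\theta2\Var\,\Gamma(T)\Big\}\le W(\theta),
\]
and the efficient frontier
\[
\cV(m)=\inf_{\cA}\{\Var X(T):\ \E X(T)\ge x_*+m\},\qquad m>0.
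\]
Positive constants $c,C$ may change from line to line and never depend on $\theta$ or $m$. We write $f\asymp g$ if $cg\le f\le Cg$ near the limit under consideration.

\subsection{Changes of Measure}

A \emph{tilt} is a pair $j=(j_1(t,z),j_2(z))$ of bounded nonnegative functions, where $j_1$ is predictable for the filtration of $N_2$ and $j_2$ is deterministic. It defines the martingale
\[
D^j(t)=\prod_{i=1}^2\Big[\exp\Big(-\int_0^t\!\!\int(j_i-1)\,d\nu_i\Big)\prod_{\text{atoms of }N_i\text{ in }[0,t]}j_i\Big]
\]
and the probability $Q^j=D^j(T)\cdot P$, with expectation $\E^j$. Under $Q^j$, the measure $N_2$ is Poisson with intensity $j_2\nu_2$, and $N_1$ is conditionally Poisson with intensity $j_1\nu_1$. These facts follow from the exponential formula for Poisson measures, applied first conditionally on $N_2$. If $j_1=j_1(z)$ is deterministic, the same formula and \eqref{mass} give, for $s\ge0$,
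\begin{equation}\label{moment}
\log\E D^j(T)^{1+s}=\psi_j(s)A(0)\lambda_0+\rho\int_0^T\E\Big[j_2(V)^{1+s}e^{\psi_j(s)A(t)V}-1-(1+s)(j_2(V)-1)\Big]dt,
\end{equation}
where $\psi_j(s)=\E[j_1(U)^{1+s}-1-(1+s)(j_1(U)-1)]$.

The tilt $j_i=1+\ell_i$ gives the reinsurer's pricing measure. For this tilt we write $D,Q,\psi$, and we set
\begin{equation}\label{psi}
\psi(s)=(1+\kappa_r)^{1+s}-1-(1+s)\kappa_r,\qquad I(s)=\int_0^T\E e^{\psi(s)A(t)V}dt .
\end{equation}
The function $\psi$ is strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=\kappa_r^2$. By \eqref{moment}, $\E D(T)^{1+s}$ is finite exactly when $I(s)$ is. For the smoothed tilt $j_i(z)=1+\ell_i\min(z/\varepsilon,1)$ we write $D_\varepsilon,Q_\varepsilon,\psi_\varepsilon$. Finally, let
\[
\Phi(\theta)=\E\Big[D(T)\log\Big(1+\frac{D(T)}\theta\Big)\Big],
\]
and define $\Phi_\varepsilon$ likewise from $D_\varepsilon$. Both are finite, because $\log D(T)\in L^2(Q)$ and $\log D_\varepsilon(T)\in L^2(Q_\varepsilon)$. We also use $h(x)=x\log x-x+1$ and $h_i=h(1+\ell_i)>0$.

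\section{Bounds on the Value Function}\label{s3}

We state the main result first and then describe the steps that lead to it. The longer proofs are in Appendix A.

\begin{theorem}\label{main}
Let $\cA_0\subset\cA\subset\cA_n$. The following hold as $\theta\to\infty$.
\begin{enumerate}
\item[(i)] $W(\theta)\le C\Phi(\theta)$. If $U$ and $V$ are bounded away from zero, then $\uW(\theta)\asymp W(\theta)\asymp\Phi(\theta)$.
\item[(ii)] If $I(1)<\infty$, then $\uW(\theta)\asymp W(\theta)\asymp1/\theta$. If $I(1)=\infty$, then $\theta\uW(\theta)\to\infty$.
\item[(iii)] Suppose that $-x^{-1}\log\bF(x)\to\beta\in[0,\infty]$ as $x\to\infty$, and let
\begin{equation}\label{sstar}
s_*=\max\Big\{s\in[0,1]:\ \big((1+\kappa_r)^{1+s}-1-(1+s)\kappa_r\big)\frac{1-e^{-\delta T}}{\delta}\le\beta\Big\}.
\end{equation}
Then both $\uW(\theta)$ and $W(\theta)$ equal $\theta^{-s_*+o(1)}$.
\end{enumerate}
\end{theorem}

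Parts (ii) and (iii) need no lower bound on the claims. The exponent $s_*$ does not depend on the frequency of catastrophes, the ordinary claim distribution, the stock or the leverage limit.

The proof has three steps. The first bounds every strategy. We cannot put $D(T)$ into \eqref{mmv}, since it may have infinite variance. We therefore stop the tilt when its density becomes large, and concede to the insurer the expected profit earned afterwards.

\begin{proposition}\label{dual}
Let $j$ be a tilt with $1\le j_1\le1+\kappa_r$ and $j_2=1+\iota_r$. Let $\Theta\ge1$ and $\tau=\inf\{t:D^j(t)\ge\Theta\}\wedge T$. Then $D^j(\tau)\le C\Theta$ and
\begin{equation}\label{dualbound}
W(\theta)\le n\,\E^j\!\int_0^T\!\!\int G(t)z\,(1+\kappa_r-j_1)\,d\nu_1+C\,\E^j\!\int_\tau^T(1+\lambda(t))\,dt+\frac C\theta\,\E D^j(\tau)^2,
\end{equation}
where $C$ does not depend on $j_1$, $\Theta$ or $\theta$.
\end{proposition}

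The second step shows that a construction need only control the shortfall below a target. It combines the truncated quadratic form of the MMV criterion \cite{Cerny} with the known device of stopping at the target; compare \cite{CRS,SL}.

\begin{lemma}\label{stop}
If $\Gamma$ is the gain of a strategy in $\cA_0$ and $m>0$, then
\[
\uW(\theta)\ge m-\frac\theta2\E\big[(m-\Gamma(T))_+^2\big]-\frac1{2\theta}.
\]
\end{lemma}

The third step is the construction. Without retention limits one would choose a shortfall proportional to $D(T)/\theta$. We choose a multiple of $\log(1+D_\varepsilon(T)/(b\theta))$ instead. This is an increasing, convex and Lipschitz function of the log-density, and these properties make the replicating treaties incentive compatible.

\begin{proposition}\label{primal}
For every $\varepsilon>0$ there is $b\in(0,1]$ such that
\[
\uW(\theta)\ge\frac b2\,\Phi_\varepsilon(b\theta)-\frac1{2\theta}\qquad\text{for all }\theta>0.
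\]
\end{proposition}

Theorem~\ref{main} also describes the effect of leverage at a fixed risk aversion.

\begin{corollary}\label{lev}
Let $W_n$ be the excess MMV value for $\cA=\cA_n$, and fix $\theta>0$. Then $\sup_nW_n(\theta)=\infty$ if and only if $I(1)=\infty$. Under the tail assumption of Theorem~\ref{main}(iii), $W_n(\theta)=n^{1-s_*+o(1)}$ as $n\to\infty$.
\end{corollary}
\begin{proof}
We have $\cA_n=n\cA_1$ and $J_\theta(nX)=nJ_{n\theta}(X)$. Hence $W_n(\theta)=nW_1(n\theta)$.
\end{proof}

\subsection{Efficient Frontier}

\begin{theorem}\label{frontier}
{\bf (Efficient Frontier)} Let $\cA_0\subset\cA\subset\cA_n$ and $m\downarrow0$. If $I(1)<\infty$, then $\cV(m)\asymp m^2$. If $I(1)=\infty$, then $\cV(m)=o(m^2)$. Under the tail assumption of Theorem~\ref{main}(iii),
\[
\cV(m)=m^{1+1/s_*+o(1)}\quad\text{if }\beta>0,
\]
and $\cV(m)=o(m^q)$ for every $q$ if $\beta=0$.
\end{theorem}

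Such an improvement of \eqref{parabola} requires the insurer, at times, to keep a larger share of a larger catastrophe. The next result covers quota shares $R_2=vz$, excess-of-loss treaties $R_2=\min(z,d)$, and all concave retentions vanishing at zero. It imposes no leverage limit.

\begin{proposition}\label{xl}
There is $K_0<\infty$ with the following property. Suppose that $R_2(t,z)/z$ is nonincreasing in $z$, that $\int_0^T\pi^2dt+\sum_i\int_0^T\!\int|R_i|\,d\nu_i<\infty$ almost surely, and that $\sup_t|\Gamma(t)|\in L^2(P)$. Then
\[
J_\theta(X(T))\le x_*+\frac{K_0}{2\theta},\qquad \Var X(T)\ge\frac{(\E X(T)-x_*)_+^2}{K_0}.
\]
\end{proposition}

\section{Optimization Problem for Heavy-Tailed Catastrophes}\label{s4}

For Pareto catastrophes, Theorem~\ref{main}(iii) says only that the value decays more slowly than every power of $\theta$. In this section we find its asymptotic form, and then a bound that holds for all claim distributions. The proof of the theorem is in Appendix B.

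\subsection{Regularly Varying Tails}

For $\gamma\in(0,\infty]$ and $z>0$, let $j_\gamma(u,z)=\min(e^{\gamma G(u)z},1+\kappa_r)$ and
\begin{align*}
g_t(\gamma)&=\int_t^Te^{-\delta(u-t)}G(u)\,\E\big[U(1+\kappa_r-j_\gamma(u,U))\big]du,\\
K_t(\gamma)&=\int_t^Te^{-\delta(u-t)}\,\E\,h(j_\gamma(u,U))\,du.
\end{align*}
For finite $\gamma$ put $a_t(\gamma)=\gamma g_t(\gamma)+K_t(\gamma)$, and define
\begin{equation}\label{y}
y_t(x)=\sup_{0<\gamma<\infty}\frac{(x\,a_t(\gamma)-1)_+}{\gamma}.
\end{equation}

\begin{theorem}\label{heavy}
Let $\cA_0\subset\cA\subset\cA_n$. Suppose that $\bF$ is regularly varying with index $-p$, where $p\ge2$ and $\E V^2<\infty$. Put
\[
C_*=(1+\iota_r)\rho\int_0^T\!\!\int_0^\infty y_t(x)\,p\,x^{-p-1}dx\,dt,\qquad
c_*=\min\Big(1,\frac{k}{\kappa_r\mu_1A(0)}\Big).
\]
Then $0<C_*<\infty$ and
\[
c_*C_*\le\liminf_{\theta\to\infty}\frac{\uW(\theta)}{\bF(\log\theta)\log\theta}\le\limsup_{\theta\to\infty}\frac{W(\theta)}{\bF(\log\theta)\log\theta}\le nC_* .
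\]
In particular, if $n=1$ and $k\ge\kappa_r\mu_1A(0)$, then $\uW(\theta)\sim W(\theta)\sim C_*\,\bF(\log\theta)\log\theta$.
\end{theorem}

The strategy behind the lower bound is explicit. The insurer initially retains only finitely many top layers of the catastrophe line, with attachment points of order $\log\theta$. If one of them is hit, it recovers the loss on the ordinary line under an excess-of-loss treaty, and returns to the riskless position once its target is reached. The retention level in the recovery phase is the one known from exponential utility; see \cite{CC}.

\begin{corollary}\label{pareto}
Suppose that $\bF(x)\sim c_Fx^{-p}$ with $c_F>0$ and $p>2$. Then $-\log\cV(m)\asymp m^{-1/(p-1)}$ as $m\downarrow0$. If also $n=1$ and $k\ge\kappa_r\mu_1A(0)$, then
\[
-\log\cV(m)\sim(c_FC_*/m)^{1/(p-1)}.
\]
\end{corollary}
\begin{proof}
Take $\log\theta=(a/m)^{1/(p-1)}$ in \eqref{transfer} below. For $a>nc_FC_*$ and small $m$, this gives $\cV(m)\ge cm/\theta$. For $0<a<c_*c_FC_*$ and small $m$, it gives $\cV(m)\le C/\theta$.
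\end{proof}

\subsection{A Bound for All Claim Distributions}

\begin{corollary}
For all $F_1,F_2$ with finite second moments and $\cA_0\subset\cA\subset\cA_n$, we have $W(\theta)=o(1/\log\theta)$ and $\cV(m)\ge\exp(-o(1/m))$. The power of $\log\theta$ cannot be improved: if $\bF(x)\sim(x\log x)^{-2}$, then $W(\theta)\asymp(\log\theta)^{-1}(\log\log\theta)^{-2}$.
\end{corollary}
\begin{proof}
Let $\theta\ge4$. On $\{D(T)>\sqrt\theta\}$ we have $1+D(T)/\theta\le D(T)$. Therefore
\[
\Phi(\theta)\le\theta^{-1/2}+\frac2{\log\theta}\,\E^Q\big[(\log D(T))^2;\,D(T)>\sqrt\theta\big]=o(1/\log\theta),
\]
and Theorem~\ref{main}(i) gives the first claim. For any $a>0$, taking $\log\theta=a/m$ in \eqref{transfer} gives $\cV(m)\ge me^{-a/m}$ for small $m$. The example follows from Theorem~\ref{heavy}.
\end{proof}

\section{Numerical Examples}

The examples of \cite{LGL} use exponential catastrophe sizes with rate $\beta=0.3$, together with $\kappa_r=0.105$, $\delta=0.01$ and $T=100$ months. For their remaining parameters, the hedge satisfies $|v_0(t)|\le1.25\times10^{-4}$. The exponent $s_*$ is below one exactly when $\kappa_r^2A(0)>\beta$, that is, when $T$ exceeds about $31.8$ months. Solving \eqref{sstar} gives the following values.

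\begin{center}
\begin{tabular}{ccccc}
\hline
Horizon $T$ & 24 & 50 & 100 & 200\\
\hline
$\kappa_r^2A(0)$ & 0.235 & 0.434 & 0.697 & 0.953\\
Value exponent $s_*$ & 1 & 0.782 & 0.560 & 0.444\\
Frontier exponent $1+1/s_*$ & 2 & 2.28 & 2.79 & 3.25\\
\hline
\end{tabular}
\end{center}

Thus the example of \cite{LGL} already lies beyond the threshold. By Corollary~\ref{lev}, its value would be infinite for every $\theta$ if layers could be held without a leverage limit, as proportional treaties are there.

Their parameters also satisfy $k=10^4\ge\kappa_r\mu_1A(0)\approx33.2$. If the catastrophe size is changed to a Pareto variable of index $3$ and $n=1$, the excess value is asymptotic to a multiple of $(\log\theta)^{-2}$, and $-\log\cV(m)$ to a multiple of $m^{-1/2}$. These statements are asymptotic and do not measure the gain at a given $\theta$.

\section{Conclusion}

We have determined how far general treaties of bounded leverage improve the solution of \cite{LGL} near the riskless position. The frontier remains of quadratic order exactly when $I(1)<\infty$. Its exponent is $1+1/s_*$ for exponential tails, and it is flatter than every power for Pareto tails. Excess-of-loss catastrophe cover cannot change the order.

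Three questions remain open here: the exact optimal treaty at a fixed $\theta$; the case $\kappa<\kappa_r$ when the hedge $v_0$ is forbidden; and premium principles that charge a higher loading for higher layers.

\begin{appendices}

\section{Proofs of Statements in Section \ref{s3}}

Let $B=\exp(-\vartheta W_0(T)-\vartheta^2T/2)$. It is independent of $(N_1,N_2)$, and $\E B^2=e^{\vartheta^2T}$.

\subsection{Proof of Proposition \ref{dual}}
\begin{proof}
The process $D^j$ starts at $1$, and a jump multiplies it by at most $1+\max(\ell_1,\ell_2)$. Hence $D^j(\tau)\le C\Theta$. We use $Y=BD^j(\tau)$ in \eqref{mmv}. Its penalty is at most $e^{\vartheta^2T}\E D^j(\tau)^2/(2\theta)$, which gives the last term of \eqref{dualbound}.

Under $Q'=Y\cdot P$, the process $W_0(t)+\vartheta t$ is a Brownian motion. The compensator of $N_i$ is $j_i'\nu_i$, where $j_i'=j_i$ on $[0,\tau]$ and $j_i'=1$ afterwards. By \eqref{gain}, the gain of a strategy in $\cA_n$ is a $Q'$-local martingale plus the drift
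\[
\int_0^t\!\!\int GR_1(1+\kappa_r-j_1')\,d\nu_1+k\int_0^t\!\!\int GR_2(1+\iota_r-j_2')\,d\nu_2 .
\]
Both $\sup_t|\Gamma(t)|$ and the total variation of the drift lie in $L^2(P)\subset L^1(Q')$. So the local martingale has mean zero.

Up to $\tau$, the second integrand vanishes and the first is at most $nG(t)z(1+\kappa_r-j_1)$, which is nonnegative. The claims up to $\tau$ have the same law under $Q'$ and $Q^j$. This gives the first term of \eqref{dualbound}.

After $\tau$, the drift rate is at most $C(1+\lambda(t))$. By \eqref{mass},
\[
\E^{Q'}\Big[\int_\tau^T\lambda\,dt\,\Big|\,\mathcal F_\tau\Big]=A(\tau)\lambda(\tau)+\rho\mu_2\int_\tau^TA(t)\,dt.
\]
Under $Q^j$ the same identity holds with the larger rate $(1+\iota_r)\rho$ in place of $\rho$. This gives the second term.
\end{proof}

\subsection{Proof of Lemma \ref{stop}}
\begin{proof}
Let $\sigma=\inf\{t:\Gamma(t)\ge m\}$, and multiply both retentions by $1_{\{t\le\sigma\}}$. The new strategy lies in $\cA_0$ and has terminal gain $\Gamma(\sigma\wedge T)$. Since $\Gamma$ has no upward jumps, the shortfall $\Delta=m-\Gamma(\sigma\wedge T)$ satisfies $0\le\Delta\le(m-\Gamma(T))_+$. The MV value of the new gain is
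\[
m-\E\Delta+\frac\theta2(\E\Delta)^2-\frac\theta2\E\Delta^2\ge m-\frac1{2\theta}-\frac\theta2\E\Delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{primal}}
\begin{proof}
Let $j$ be the smoothed tilt. We work under $Q_\varepsilon$, which is equivalent to $P$, in the filtration of $(N_1,N_2)$. For $\theta'>0$ let $f(y)=\log(1+e^y/\theta')$. This function is increasing, convex and $1$-Lipschitz.

1) \emph{The conditional expectation.} Let $S$ be a compound Poisson process with drift $-\E[j_1(U)-1]$, whose jumps $\log j_1(z)$ arrive with intensity $j_1(z)F_1(dz)$. Then
\[
\E S(a)=a\,\E h(j_1(U))\ge0,\qquad \E|S(a)|\le C_1a,\qquad \E e^{sS(a)}=e^{a\psi_\varepsilon(s)},
\]
where $C_1=(1+\kappa_r)\log(1+\kappa_r)+\kappa_r$. Given $N_2$, the contribution of ordinary claims to $\log D_\varepsilon(T)-\log D_\varepsilon(t)$ has the law of $S(\int_t^T\lambda\,du)$. Take $S$ and copies $S_i$ of it, independent of each other and of the claims, and put
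\[
\Xi_t=\sum_{t_i>t}\big(\log j_2(V_i)+S_i(A(t_i)V_i)\big)-\rho(T-t)\int(j_2-1)\,dF_2 .
\]
By \eqref{mass}, the martingale $Z(t)=\E^{Q_\varepsilon}[f(\log D_\varepsilon(T))\mid\mathcal F_t]$ equals $w(t,\log D_\varepsilon(t),\lambda(t))$, where
\[
w(t,y,\lambda)=\E^{Q_\varepsilon}f\big(y+S(A(t)\lambda)+\Xi_t\big).
\]
The function $w$ is continuous, since $S(a)$ and $\Xi_t$ are continuous in $L^1$. It is nondecreasing and $1$-Lipschitz in $y$. The increments of $S$ are independent with nonnegative means, so Jensen's inequality and the Lipschitz property give
\begin{equation}\label{mono}
0\le\E f(y+S(a'))-\E f(y+S(a))\le C_1(a'-a),\qquad 0\le a\le a'.
\end{equation}
Thus $w$ is also nondecreasing and $C_1A(0)$-Lipschitz in $\lambda$.

2) \emph{The treaties.} With $(y,\lambda)=(\log D_\varepsilon(t-),\lambda(t-))$, define
\begin{align*}
H_1(t,z)&=w(t,y+\log j_1(z),\lambda)-w(t,y,\lambda),\\
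H_2(t,z)&=w(t,y+\log j_2(z),\lambda+z)-w(t,y,\lambda).
\end{align*}
These predictable functions vanish at $z=0$ and are nondecreasing in $z$. They are Lipschitz in $z$ with constant $C_2=(\kappa_r+\iota_r)/\varepsilon+C_1A(0)$, which does not depend on $\theta'$. Put $b=\min(1,1/C_2,k/C_2)$. Since $G\ge1$, the strategy
\[
\pi=0,\qquad R_1=bH_1/G,\qquad R_2=bH_2/(kG)
\]
belongs to $\cA_0$.

3) \emph{The shortfall.} Every martingale in the filtration of a nonexplosive marked point process is, up to its initial value, the integral of a predictable function against the compensated measure \cite[Theorem III.4.37]{JS}. Our compensators are continuous in time, so the integrand at an atom is the jump of the martingale. The jump of $Z$ at an atom $(t,z)$ of $N_i$ is $H_i(t,z)$, and predictable functions that agree at the atoms agree almost everywhere for the compensator. Hence
\[
Z(T)=Z(0)+\sum_{i=1}^2\int_0^T\!\!\int H_i\,(dN_i-j_i\,d\nu_i),\qquad Z(0)=\Phi_\varepsilon(\theta').
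\]
As $H_i\ge0$ and $j_i\le1+\ell_i$, formula \eqref{gain} yields $\Gamma(T)\ge b(Z(0)-Z(T))$. Take $m=b\Phi_\varepsilon(\theta')$. Since $\log(1+x)\le x$, we have under $P$
\[
\E\big[(m-\Gamma(T))_+^2\big]\le b^2\,\E\log^2\Big(1+\frac{D_\varepsilon(T)}{\theta'}\Big)\le\frac{b^2\Phi_\varepsilon(\theta')}{\theta'} .
\]
Now choose $\theta'=b\theta$ and apply Lemma~\ref{stop}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
(i) Apply Proposition~\ref{dual} with $j_1=1+\kappa_r$ and $\Theta=\theta\ge1$. The first term of \eqref{dualbound} vanishes. The process $\log D(t)-\int_0^t(h_1\lambda+h_2\rho)\,du$ is a $Q$-martingale, and $D(\tau)\ge\theta$ on $\{\tau<T\}$. Therefore
\[
\E^Q\int_\tau^T(h_1\lambda+h_2\rho)\,dt=\E^Q\log\frac{D(T)}{D(\tau)}\le\E^Q\log\Big(1+\frac{D(T)}\theta\Big)=\Phi(\theta).
\]
Moreover $D(\tau)/\theta\le C$, and $x\mapsto x\log(1+x/\theta)$ is convex, so
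\[
\frac1\theta\E D(\tau)^2\le C\,\E\Big[D(\tau)\log\Big(1+\frac{D(\tau)}\theta\Big)\Big]\le C\Phi(\theta).
\]
This proves $W\le C\Phi$.

If $U,V\ge\varepsilon$ almost surely, then $\Phi_\varepsilon=\Phi$. By monotone convergence, $\theta\Phi(\theta)$ increases to $\E D(T)^2\in(1,\infty]$. Hence, for large $\theta$, Proposition~\ref{primal} gives
\[
\uW(\theta)\ge\frac{b\theta\,\Phi(b\theta)-1}{2\theta}\ge c\,\Phi(b\theta)\ge c\,\Phi(\theta).
\]

(ii) For arbitrary claim laws, Proposition~\ref{primal} and monotone convergence give $\liminf\theta\uW(\theta)\ge(\E D_\varepsilon(T)^2-1)/2$. As $\varepsilon\downarrow0$, we have $D_\varepsilon(T)\to D(T)$ almost surely. Fatou's lemma yields
\begin{equation}\label{fatou}
\liminf_{\theta\to\infty}\theta\uW(\theta)\ge\tfrac12\big(\E D(T)^2-1\big)>0.
\end{equation}
On the other hand, $\Phi(\theta)\le\E D(T)^2/\theta$. Both assertions now follow from (i) and \eqref{moment}.

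(iii) If $0<s<s_*$, then $\psi(s)A(0)<\beta$ and $I(s)<\infty$. The inequality $\log(1+x)\le x^s/s$ gives $W(\theta)\le C\Phi(\theta)\le C\theta^{-s}$. If $s_*=0$, we use $W(\theta)\le C\Phi(1)$. This proves the upper bound.

For $s_*=1$, the lower bound is \eqref{fatou}. Suppose that $s_*<s<1$, so that $\psi(s)A(0)>\beta$. Choose $\varepsilon>0$ and $u_0\in(0,T)$ with $\psi_\varepsilon(s)A(u_0)>\beta$. Put $d=\psi_\varepsilon'(s)>0$ and $L=\log\theta$. Consider the event that there is exactly one catastrophe, that it occurs before $u_0$, and that its size exceeds $L/(dA(u_0))$. For large $L$, its $Q_\varepsilon$-probability is at least
\[
c\,\bF\big(L/(dA(u_0))\big)\ge c\,e^{-\psi_\varepsilon(s)L/d}.
\]
On this event $\int_0^T\lambda\,dt\ge L/d$, and the catastrophe factor of $D_\varepsilon(T)$ is at least $e^{-\iota_r\rho T}$. Conditioning on $N_2$ and using \eqref{mono} with $\theta'=\theta$, we obtain
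\[
\Phi_\varepsilon(\theta)\ge c\,e^{-\psi_\varepsilon(s)L/d}\,\log(1+e^{-\iota_r\rho T})\,\Pr\big(S(L/d)\ge L\big).
\]
The process $S$ has cumulant function $\psi_\varepsilon$, which is finite everywhere. By Cram\'er's theorem, the last probability equals $\exp\{-(L/d)(sd-\psi_\varepsilon(s))+o(L)\}$. Thus $\Phi_\varepsilon(\theta)\ge\theta^{-s+o(1)}$. Since $s<1$, Proposition~\ref{primal} gives $\uW(\theta)\ge\theta^{-s+o(1)}$. Let $s\downarrow s_*$.
\end{proof}

\subsection{Proof of Theorem \ref{frontier}}
\begin{proof}
We first show that
\begin{equation}\label{transfer}
\cV(m)\ge\frac{2(m-W(\theta))}{\theta}\ \text{ for all }\theta,\qquad
\cV(m)\le\frac{4W(\theta/2)}\theta\ \text{ if }\uW(\theta)>m.
\end{equation}
The first inequality follows from $\uW\le W$. If $\uW(\theta)>m$, some gain has mean $m'$ and variance $v$ with $m'-\theta v/2>m$. Then $m'>m$ and $\theta v/4\le m'-\theta v/4\le W(\theta/2)$, which proves the second.

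Let $0<a<\E D(T)^2-1$. By \eqref{fatou} for the class $\cA_0$, there are $\theta$ and a gain from $\cA_0$ with $m'\ge\theta v/2+a/(2\theta)\ge\sqrt{av}$. Multiplying this strategy by $m/m'\le1$ gives $\cV(m)\le m^2/a$ for small $m$. So $\cV(m)=O(m^2)$ always, and $\cV(m)=o(m^2)$ if $I(1)=\infty$. If $I(1)<\infty$, then $W(\theta)\le C/\theta$, and the choice $\theta=2C/m$ in \eqref{transfer} gives $\cV(m)\ge m^2/(2C)$.

Finally, take $\theta=m^{-1/s}$ in \eqref{transfer} and use Theorem~\ref{main}(iii). For $0<s<s_*$ and small $m$, we get $\cV(m)\ge m^{1+1/s}$. For $s>s_*$, we get $\cV(m)\le m^{(1+s_*)/s+o(1)}$. Letting $s\to s_*$ proves the remaining claims, including the case $s_*=0$.
\end{proof}

\subsection{Proof of Proposition \ref{xl}}
\begin{proof}
Choose $z_0$ with $P(V\le z_0)>0$, and use the tilt
\[
j_1=1+\kappa_r,\qquad j_2(z)=\frac{(1+\iota_r)\mu_2}{\E[V;V\le z_0]}\,1_{\{z\le z_0\}}.
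\]
By \eqref{moment}, $Y=BD^j(T)$ has a finite variance $K_0>0$. Under the probability $zF_2(dz)/\mu_2$, the conditional mean of the nonincreasing function $R_2(t,z)/z$ on $\{z\le z_0\}$ is at least its mean. This says that $\int R_2\,j_2\,dF_2\ge(1+\iota_r)\int R_2\,dF_2$.

Consequently $\Gamma$ is a local supermartingale under $Y\cdot P$. Its supremum in absolute value is integrable under this measure, so $\E[Y\Gamma(T)]\le0$. The first bound follows from \eqref{mmv}. The second follows from
\[
\E\Gamma(T)\le-\mathrm{Cov}(Y,\Gamma(T))\le\sqrt{K_0\Var\,\Gamma(T)}.\qedhere
\]
\end{proof}

\section{Proofs of Statements in Section \ref{s4}}

Throughout this appendix $L=\log\theta$. For finite $\gamma$, either $\log j_\gamma=\gamma G(u)z$ or $j_\gamma=1+\kappa_r$. Therefore
\begin{equation}\label{a}
a_t(\gamma)=\int_t^Te^{-\delta(u-t)}\,\E\,\varphi(j_\gamma(u,U))\,du,\qquad \varphi(x)=(1+\kappa_r)\log x-x+1 .
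\end{equation}
For $1<x\le1+\kappa_r$ we have $0<\varphi(x)\le\min(h_1,\kappa_r\log x)$. Hence, for $t<T$,
\[
0<a_t(\gamma)\le\min\big(h_1A(0),\ \gamma\kappa_r\mu_1A(0)G(t)\big).
\]
It follows that $y_t$ is nondecreasing, is not identically zero, vanishes on $[0,1/(h_1A(0))]$, and is Lipschitz with constant $\kappa_r\mu_1A(0)G(t)$. In particular $0<C_*<\infty$.

We have $\E y_t(V/L)=\int y_t'(x)\bF(xL)\,dx$. Potter's bounds \cite[Theorem 1.5.6]{BGT} give $\bF(xL)/\bF(L)\le Cx^{-3/2}$ for $x\ge1/(h_1A(0))$ and large $L$. By dominated convergence and integration by parts,
\begin{equation}\label{rv}
(1+\iota_r)\rho\int_0^T\E\big[L\,y_t(V/L)\big]dt\sim C_*L\bF(L).
\end{equation}
The same statements hold if the supremum in \eqref{y} is restricted to a nonempty finite set $\mathcal G\subset(0,\infty)$. We then write $y_t^{\mathcal G}$ and $C_*^{\mathcal G}$. By continuity of $a_t$ and monotone convergence, $\sup_{\mathcal G}C_*^{\mathcal G}=C_*$.

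\subsection{Proof of the Lower Bound in Theorem \ref{heavy}}
\begin{proof}
Fix $\mathcal G$. Let $\sigma$ be the first $t_i$ with $y^{\mathcal G}_{t_i}(V_i/L)>0$, with $\sigma=\infty$ if there is none. Then
\[
P(\sigma\le T)\le\rho T\,\bF\big(L/(h_1A(0))\big)\le C\bF(L).
\]
On $\{\sigma\le T\}$, let $V_\sigma$ be the size of this catastrophe, and let $\gamma$ be the smallest element of $\mathcal G$ that attains $y_\sigma^{\mathcal G}(V_\sigma/L)$. Take $\pi=0$ and
\[
R_2(t,z)=c_*\frac{L\,y_t^{\mathcal G}(z/L)}{kG(t)}1_{\{t\le\sigma\}},\qquad
R_1(t,z)=c_*\min\Big(z,\frac{\log(1+\kappa_r)}{\gamma G(t)}\Big)1_{\{t>\sigma\}}.
\]
By the definition of $c_*$, this strategy belongs to $\cA_0$. Write its gain as $c_*\Gamma^\circ$, and put
\[
m=(1+\iota_r)\rho\int_0^T\E\big[L\,y^{\mathcal G}_t(V/L)\big]dt\sim C_*^{\mathcal G}L\bF(L).
\]

On $\{\sigma=\infty\}$ we have $\Gamma^\circ(T)=m$. On $\{\sigma\le T\}$, the only loss paid up to $\sigma$ is the one at $\sigma$, so
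\[
-\gamma\Gamma^\circ(\sigma)\le V_\sigma a_\sigma(\gamma)-L.
\]
After $\sigma$, formula \eqref{gain} gives
\[
-\gamma\big(\Gamma^\circ(T)-\Gamma^\circ(\sigma)\big)=\Big[\int_\sigma^T\!\!\int\log j_\gamma\,dN_1-\int_\sigma^T\!\!\int(j_\gamma-1)\,d\nu_1\Big]-\int_\sigma^T\!\!\int\varphi(j_\gamma)\,d\nu_1 .
\]
The exponential of the bracket has conditional mean one given $\mathcal F_\sigma$. Since $\lambda(u)\ge V_\sigma e^{-\delta(u-\sigma)}$, the last integral is at least $V_\sigma a_\sigma(\gamma)$ by \eqref{a}. Combining these bounds,
\[
\E\big[e^{\gamma(m-\Gamma^\circ(T))}\mid\mathcal F_\sigma\big]\le e^{\gamma m}/\theta\qquad\text{on }\{\sigma\le T\}.
\]
Now $x_+^2\le2e^{\gamma x}/\gamma^2$, the set $\mathcal G$ is finite, and $m\to0$. Thus $\theta\,\E[(m-\Gamma^\circ(T))_+^2]\le C\bF(L)$. Lemma~\ref{stop} with target $c_*m$ yields
\[
\uW(\theta)\ge c_*m-C\bF(L)-\frac1{2\theta}=\big(c_*C_*^{\mathcal G}+o(1)\big)L\bF(L).
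\]
Take the supremum over $\mathcal G$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{heavy}}
\begin{proof}
Fix $\eta\in(0,1/4)$ and put $L'=(1-3\eta)L$.

1) \emph{The tilt.} The function $K_t$ is continuous and nondecreasing on $(0,\infty]$, with $K_t(0+)=0$ and $K_t(\infty)=h_1A(t)$. Let $\gamma_i$ be the largest $\gamma\in(0,\infty]$ with $V_iK_{t_i}(\gamma)\le L'$. It is a Borel function of $(t_i,V_i)$. If $\gamma_i=\infty$, then $g_{t_i}(\gamma_i)=0$. Otherwise $V_iK_{t_i}(\gamma_i)=L'$, so that $V_ig_{t_i}(\gamma_i)=(V_ia_{t_i}(\gamma_i)-L')/\gamma_i$. In both cases,
\begin{equation}\label{choice}
V_ig_{t_i}(\gamma_i)\le L'y_{t_i}(V_i/L'),\qquad V_iK_{t_i}(\gamma_i)\le\xi_i:=\min\big(L',h_1A(0)V_i\big).
\end{equation}
We apply Proposition~\ref{dual} with $\Theta=\theta^{1-\eta}$ and the weighted average
\[
j_1(t,z)=\frac1{\lambda(t-)}\Big(\lambda_0e^{-\delta t}(1+\kappa_r)+\sum_{t_i<t}V_ie^{-\delta(t-t_i)}j_{\gamma_i}(t,z)\Big).
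\]
The first term of \eqref{dualbound} equals $n\,\E^j\sum_iV_ig_{t_i}(\gamma_i)$. By \eqref{choice} and \eqref{rv}, it is at most
\[
\big(n(1-3\eta)^{1-p}C_*+o(1)\big)L\bF(L).
\]
The third term is at most $C\Theta/\theta=C\theta^{-\eta}=o(L\bF(L))$. With $\Sigma=\sum_iV_i$, the second term is at most $C\,\E^j[1+\Sigma;\tau<T]$. It remains to show that this is $o(L\bF(L))$; the theorem then follows by letting $\eta\downarrow0$.

2) \emph{The probability of stopping.} Let $\mathcal M(t)=\int_0^t\!\int\log j_1\,(dN_1-j_1\,d\nu_1)$. This is a $Q^j$-martingale with jumps in $[0,\log(1+\kappa_r)]$ and $\langle\mathcal M\rangle_T\le C(1+\Sigma)$. Let $N$ be the total number of catastrophes. The convexity of $h$ and \eqref{choice} give
\begin{align*}
\log D^j(t)&\le\mathcal M(t)+\int_0^T\!\!\int h(j_1)\,d\nu_1+N\log(1+\iota_r)\\
&\le\mathcal M(t)+h_1A(0)\lambda_0+\sum_i\xi_i+N\log(1+\iota_r).
\end{align*}
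On $\{\tau<T\}$ the left side reaches $L'+2\eta L$. For large $L$, one of the following events must then occur:
\[
E_1=\{N>L^{1/4}\},\quad E_2=\Big\{N\le L^{1/4},\ \sum_i\xi_i\ge L'+\frac{\eta L}2\Big\},\quad E_3=\Big\{\sup_t\mathcal M(t)\ge\eta L\Big\}.
\]
Under $Q^j$ the variable $N$ is Poisson with mean $(1+\iota_r)\rho T$, so $Q^j(E_1)\le Ce^{-L^{1/4}}$. Each $\xi_i$ is at most $L'$, so on $E_2$ at least two catastrophes exceed $cL^{3/4}$. Hence
\[
Q^j(E_2)\le C\bF(cL^{3/4})^2=L^{-3p/2+o(1)}.
\]
For $E_3$ we use Bernstein's inequality \cite[Lemma 2.1]{vdG}: a martingale that starts at zero and has jumps bounded by $a$ satisfies
\[
\Pr\Big(\sup_t\mathcal M(t)\ge x,\ \langle\mathcal M\rangle_T\le y\Big)\le\exp\Big(-\frac{x^2}{2(y+ax)}\Big).
\]
For each fixed $H\ge1$, it gives $Q^j(E_3\cap\{\Sigma\le HL\})\le e^{-c_HL}$ with $c_H>0$. All three bounds are $o(\bF(L))$, because $\bF(L)=L^{-p+o(1)}$. Therefore
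\[
\E^j[1+\Sigma;\ \tau<T,\ \Sigma\le HL]=o(L\bF(L)).
\]

3) \emph{Very large catastrophes.} The $Q^j$-law of $\Sigma$ is compound Poisson and does not depend on $\theta$. Its summands have a regularly varying tail, so $Q^j(\Sigma>x)\sim(1+\iota_r)\rho T\,\bF(x)$ \cite[Theorem 1.3.9]{EKM}. Karamata's theorem, $\int_x^\infty\bF(u)\,du\sim x\bF(x)/(p-1)$ \cite[Theorem 1.5.11]{BGT}, then gives
\[
\limsup_{\theta\to\infty}\frac{\E^j[1+\Sigma;\ \Sigma>HL]}{L\bF(L)}\le\frac{p}{p-1}(1+\iota_r)\rho T\,H^{1-p}.
\]
Letting $H\to\infty$ shows that $\E^j[1+\Sigma;\tau<T]=o(L\bF(L))$, as required.
\end{proof}

\end{appendices}
\end{document}
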